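\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\bmX}{\bm{X}}
\newcommand{\bmY}{\bm{Y}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmz}{\bm{z}}
\newcommand{\bmth}{\bm{\theta}}
\newcommand{\bmSi}{\bm{\Sigma}}
\newcommand{\bmde}{\bm{\delta}}
\newcommand{\bmI}{\bm{I}}
\newcommand{\bmH}{\bm{H}}
\newcommand{\bmM}{\bm{M}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\post}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Coordinatewise ensemble minimaxity of\\ hierarchical Bayes estimators}
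\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $p\geq3$ normal means, observed with unequal variances and drawn from $N(0,\tau)$ with $\tau$ unknown. We show that the generalized Bayes estimator under the prior $\|\bmth\|^{-a}$, with $0<a\leq p-8+4\sqrt2\approx p-2.343$, has smaller ensemble risk than the usual estimator \emph{in every coordinate}, for every $\tau$ and every set of variances. It is therefore ensemble minimax under all quadratic losses at once. Its regret relative to the Bayes rule with known $\tau$ has a bound free of $p$. The results allow arbitrary covariates and correlations, so that in the Fay--Herriot model the direct estimator is dominated area by area in finite samples. We also give an admissible version and an empirical Bayes version. Coordinatewise domination fails for $a>p-2$ and for empirical Bayes by maximum likelihood. The exponents in between, including the harmonic prior $a=p-2$, are left open.

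\medskip\noindent
\emph{AMS subject classifications:} Primary 62C20; secondary 62C12, 62J07.\\
\emph{Keywords:} ensemble minimaxity, hierarchical Bayes, small area estimation, Stein estimation.
\end{abstract}

\section{Introduction}
Suppose that $\bmX\sim N_p(\bmth,\bmSi)$ with $p\geq3$ and a known matrix $\bmSi=\diag(\sigma_1^2,\dots,\sigma_p^2)$, where $\sigma_1^2\geq\dots\geq\sigma_p^2>0$. Under the prior $\bmth\sim N_p(\bm0,\tau\bmI)$, the Bayes estimator of $\theta_i$ is
\begin{equation}\label{oracle}
 \left(1-\frac{\sigma_i^2}{\sigma_i^2+\tau}\right)X_i .
\end{equation}
In practice $\tau$ is unknown, and is either estimated from $\bmX$ or integrated out against a hyperprior. We ask whether this can be done without making the estimate of any single $\theta_i$ worse than $X_i$.

For equal variances the answer follows from \citet{James-Stein-1961}. Their estimator reduces the total risk, and once the risk is averaged over the prior, the coordinates share the reduction equally. For unequal variances this symmetry is lost. Ordinary minimaxity then depends on the weights in the loss \citep{Brown-1975}. The minimax estimator of \citet{Berger-1976} shrinks the precise coordinates most, which reverses the pattern of \eqref{oracle}; see \citet{Casella-1980}. \citet{Tan-2015} obtained minimax estimators with much better Bayes risk, for one given loss.

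\citet{BNX-2011} proposed to judge estimators by the ensemble risk, which is the risk averaged over $N_p(\bm0,\tau\bmI)$ and regarded as a function of $\tau$ \citep{Efron-Morris-1973}. They proved that several James--Stein type estimators are minimax for this risk. \citet{MBG-2022} gave a general sufficient condition for such ensemble minimaxity, which covers
\begin{equation}\label{mbg}
 \left(\bmI-\bmSi\frac{p-2}{(p-2)\sigma_1^2+\|\bmX\|^2}\right)\bmX
\end{equation}
and a generalized Bayes estimator whose prior depends on $\bmSi$. The shrinkage factors of these two estimators are proportional to $\sigma_i^2$, so they do not in general approach those of \eqref{oracle}, however large $p$ is.

The estimators used in applications do approach \eqref{oracle}, but the guarantees for them are mainly asymptotic; see \citet{Prasad-Rao-1990}, \citet{DJR-2004}, \citet{DRS-2005} and \citet{XKB-2012}. \citet{Morris-Lysy-2012} argued that one should ask for a smaller ensemble risk in each coordinate, because no weights then have to be chosen. They verified this numerically for the harmonic prior in a hospital profiling example, and called for a theory of the unequal variance case.

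We prove that this coordinatewise property holds, for every $\bmSi$, for the generalized Bayes estimator under the exchangeable prior
\begin{equation}\label{prior}
 \bmth\mid t\sim N_p(\bm0,t\bmI),\qquad \pi(t)=t^\gamma,\qquad 3-2\sqrt2\leq\gamma<p/2-1 .
\end{equation}
Here $3-2\sqrt2\approx0.172$, so $\gamma=1/4$ serves for all $p\geq3$. The density of $\bmth$ under \eqref{prior} is proportional to $\|\bmth\|^{-a}$ with $a=p-2-2\gamma$. The guarantee costs little: the fractions of the savings of \eqref{oracle} that are lost in the $p$ coordinates add up to at most $2+2\gamma$.

The result extends to arbitrary covariates and correlations. In the model of \citet{Fay-Herriot-1979} with $p$ areas and $r$ regressors, it gives a hierarchical Bayes predictor that dominates the direct estimator in every area as soon as $p-r\geq3$. When $p-r\geq5$, the same is true of the empirical best linear unbiased predictor that plugs in the posterior mean of $\tau$ under the uniform hyperprior. To our knowledge, these are the first results of this kind for estimators that track \eqref{oracle}, with no restriction on the variances.

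The conclusion is false for $\gamma<0$, and it is false when $\tau$ is estimated by maximum likelihood. We have not settled the range $0\leq\gamma<3-2\sqrt2$, whose left endpoint is the harmonic prior.

Section \ref{sec:em} defines coordinatewise ensemble minimaxity and expresses it through relative savings losses. Section \ref{sec:main} proves a general theorem, applies it to the estimators above, and gives the counterexamples. Appendix \ref{sec:adm} contains the proof for an admissible version of \eqref{prior}.

\section{Ensemble minimaxity and Morris and Lysy's viewpoint}\label{sec:em}
Let
\[
 \bmM(\bmde,\tau)=E\left[(\bmde-\bmth)(\bmde-\bmth)\tran\right],
\]
where the expectation is over both $\bmX$ and $\bmth\sim N_p(\bm0,\tau\bmI)$. For a nonnegative definite $\bm Q$, the ensemble risk under the loss $(\bmde-\bmth)\tran\bm Q(\bmde-\bmth)$ is $\tr\{\bm Q\bmM(\bmde,\tau)\}$. We have $\bmM(\bmX,\tau)=\bmSi$, and the corresponding matrix for \eqref{oracle} tends to $\bmSi$ as $\tau\to\infty$. So $\bmde$ is ensemble minimax under this loss exactly when
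\[
 \tr\{\bm Q\bmM(\bmde,\tau)\}\leq\tr(\bm Q\bmSi)\quad\text{for all }\tau>0 .
\]
\citet{MBG-2022} take $\bm Q=\bmI$. That criterion permits a loss in a precise coordinate to be offset by a gain in a noisy one. This is hard to defend when the coordinates are hospitals or counties, as \citet{Morris-Lysy-2012} point out. Following them, we call $\bmde$ \emph{coordinatewise ensemble minimax} if
\[
 E(\delta_i-\theta_i)^2\leq\sigma_i^2\quad\text{for all }i\text{ and all }\tau>0 .
\]

\begin{remark}
The average over $\bmth$ is essential. Each $X_i$ is admissible for $\theta_i$, so no coordinatewise improvement can hold for all fixed $\bmth$. For a matrix of means with equal variances, \citet{MS-2022} obtain improvements under a matrix loss by summing over the rows instead.
\end{remark}

Our proof also covers several variance components, so we set up the notation in that generality. Let $T=(0,\infty)^q$. For $\tau\in T$, let the $\theta_j$ be independent $N(0,\sum_{l}w_{jl}\tau_l)$ variables with known $w_{jl}\geq0$. The $X_j$ are then independent $N(0,v_j(\tau))$ variables, where
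\[
 v_j(t)=\sigma_j^2+\sum_{l=1}^qw_{jl}t_l .
\]
We refer to the case $q=1$, $w_{j1}=1$ as the \emph{basic model}.

All our estimators have the form
\begin{equation}\label{class}
 \delta_j(\bmx)=\{1-\sigma_j^2\phi_j(\bmx)\}x_j,
\end{equation}
where $\phi_j$ depends on $\bmx$ only through $x_1^2,\dots,x_p^2$. The Bayes rule for known $\tau$ has $\phi_j=1/v_j(\tau)$. Put
\begin{equation}\label{rho}
 z_j=\frac{x_j}{\sqrt{v_j(\tau)}},\qquad u_j=v_j(\tau)\phi_j(\bmx),\qquad \rho_j=E\left[z_j^2(u_j-1)^2\right],
\end{equation}
so that $\bmz\sim N_p(\bm0,\bmI)$. The matrix $\bmM$ is the posterior covariance matrix plus the second moment matrix of the difference between $\bmde$ and the Bayes rule. The latter is diagonal, as one sees by changing the sign of a single $x_j$. Hence
\begin{equation}\label{M}
 \bmM(\bmde,\tau)=\bmSi-\diag\left\{\frac{\sigma_j^4}{v_j(\tau)}(1-\rho_j)\right\}.
\end{equation}
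Thus $\rho_j$ is the relative savings loss of \citet{Efron-Morris-1973} in coordinate $j$. It is $0$ for the Bayes rule and $1$ for $\bmX$.

By \eqref{M}, an estimator \eqref{class} is coordinatewise ensemble minimax if and only if $\rho_j\leq1$ for all $j$ and $\tau$. It is then ensemble minimax for every $\bm Q$. Its efficiency is measured by $\sum_j\rho_j$. For example, if $\sigma_1^2\to\infty$ with everything else fixed, then \eqref{mbg} has $\rho_j\to1$ for all $j\geq2$, so it loses all the savings in $p-1$ coordinates.

Let $\pi$ be a positive, locally Lipschitz hyperprior density on $T$ such that
\begin{equation}\label{proper}
 \int_T\prod_{j=1}^pv_j(t)^{-1/2}\,\pi(t)\,\rd t<\infty .
\end{equation}
The posterior distribution of $t$ is then proper, and we write $\post{\cdot}$ for its expectation. The generalized Bayes estimator $\bmde_\pi$ is \eqref{class} with
\[
 \phi_j(\bmx)=\post{1/v_j(t)} .
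\]
In the basic model its shrinkage factors $\post{\sigma_j^2/(\sigma_j^2+t)}$ lie in $(0,1)$ and increase with $\sigma_j^2$, for every $\bmx$. This is the ordering that \citet{Casella-1980} asked for.

\section{Coordinatewise ensemble minimaxity}\label{sec:main}
\subsection{A general theorem}
The following theorem gives conditions on the hyperprior for $\bmde_\pi$ to improve a given coordinate, and for it to be efficient.

\begin{thm}\label{thm:general}
Assume \eqref{proper}, fix $\tau\in T$, and let $\rho_1,\dots,\rho_p$ be the relative savings losses of $\bmde_\pi$ at $\tau$.
\begin{enumerate}
\item\label{g1} Suppose that, for an index $i$ and almost all $t\in T$,
\begin{equation}\label{cond}
 (t-\tau)\tran\nabla\log\pi(t)\leq c\left\{1-\frac{v_i(\tau)}{v_i(t)}\right\},
\end{equation}
where $c\geq(\sqrt{2q}-1)^2$ or $c>q-1/2$. Then $\rho_i<1$.
\item\label{g2} If $(t-\tau)\tran\nabla\log\pi(t)\leq c$ for almost all $t\in T$, then $\sum_{j}\rho_j\leq2(q+c)$.
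\end{enumerate}
\end{thm}

Part \ref{g1} is the main assertion. It says that $E[z_i^2u_i^2]<2E[z_i^2u_i]$. When $\sigma_i^2$ is far below the other variances, both sides can be arbitrarily small, while $u_i$ can be very large on rare events. An absolute error bound such as Part \ref{g2} cannot decide this case. We get a bound relative to $E[z_i^2u_i]$ by using $z_i^2u_i$ itself as a weight in Stein's identity. The device is modelled on the identities of Picone and Rellich for elliptic equations. Convexity of the support of a prior, which enters in Step 1, was used for location parameters by \citet{Hartigan-2004}.

\begin{proof}
Let $b_j=b_j(t)=v_j(\tau)/v_j(t)$. These functions are positive and bounded on $T$. In the variables \eqref{rho}, the likelihood ratio of $t$ to $\tau$ is
\[
 \Lambda=\Lambda_t(\bmz)=\prod_{j=1}^pb_j^{1/2}\exp\{(1-b_j)z_j^2/2\}.
\]
Put $h(\bmz)=\int_T\Lambda\pi\,\rd t$ and write $\partial_j=\partial/\partial z_j$. The posterior density is $\Lambda\pi/h$, and
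\begin{equation}\label{grad}
 u_j=\post{b_j},\qquad \partial_j\log h=z_j(1-u_j).
\end{equation}
Since the $b_j$ are bounded, \eqref{proper} justifies differentiation under the integral sign, and all derivatives of $\log h$ and of the $u_j$ grow at most polynomially in $\bmz$. We may therefore apply the identity of \citet{Stein-1981},
\begin{equation}\label{stein}
 E\left[\operatorname{div}\bm G-\bmz\tran\bm G\right]=0,
\end{equation}
to each vector field $\bm G$ below.

Let $k=k(t)$ be a bounded function with $(t-\tau)\tran\nabla\log\pi\leq k$ almost everywhere. We will take $k=c(1-b_i)$ for Part \ref{g1} and $k=c$ for Part \ref{g2}.

\medskip\noindent
\emph{Step 1: a differential inequality for $h$.} Define
\[
 \cL=\sum_{j=1}^p(\partial_j^2-z_j\partial_j),\qquad \cD=\sum_{l=1}^q(t_l-\tau_l)\frac{\partial}{\partial t_l}.
\]
Because $v_j$ is affine, $\cD v_j(t)=v_j(t)-v_j(\tau)$. It follows that
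\begin{equation}\label{intertwine}
 \cD b_j=-b_j(1-b_j),\qquad
 \cL\Lambda=\sum_{j=1}^p(1-b_j)(1-b_jz_j^2)\Lambda=-2\cD\Lambda .
\end{equation}
Fix $\bmz$, and let $f$ be either $\Lambda$ or $b_i\Lambda$. Then $f\pi$ and $|\cD f|\pi$ are integrable over $T$. We claim that
\begin{equation}\label{ray}
 -\int_T(\cD f)\pi\,\rd t\leq\int_T(q+k)f\pi\,\rd t .
\end{equation}
To see this, write $t=\tau+r\omega$ with $\|\omega\|=1$. Since $T$ is convex, $r$ ranges over an interval starting at $0$. For almost every $\omega$,
\[
 \frac{\partial}{\partial r}(r^qf\pi)\leq r^{q-1}\{\cD f+(q+k)f\}\pi\quad\text{for almost all }r,
\]
and the right side is integrable in $r$. The function $r^qf\pi$ is nonnegative and vanishes at $r=0$. So the integral of the right side over $r$ is nonnegative, and integrating over $\omega$ gives \eqref{ray}.

With $f=\Lambda$, \eqref{intertwine} and \eqref{ray} yield
\begin{equation}\label{Lh}
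 \frac{\cL h}{2h}\leq q+\post{k}.
\end{equation}
Applying \eqref{stein} to $\bm G=\nabla h/h$ and using \eqref{grad}, we get
\[
 \sum_j\rho_j=E\|\nabla\log h\|^2=E[\cL h/h].
\]
This proves Part \ref{g2}.

\medskip\noindent
\emph{Step 2: the weight.} From now on write $z=z_i$, $b=b_i$ and $u=u_i$, and let $V=\post{b^2}-u^2$ be the posterior variance of $b$. We have $\partial_iu=-zV$. Stein's identity in the form $E[z\cdot zu]=E[\partial_i(zu)]$ then gives
\begin{equation}\label{var}
 E[z^2V]=E[(1-z^2)u].
\end{equation}
Let $h_1=\int_Tb\Lambda\pi\,\rd t=uh$ and $g=z^2h_1$, so that $g/h=z^2u$. By \eqref{intertwine},
\[
 b\,\cL\Lambda=-2\cD(b\Lambda)-2b(1-b)\Lambda .
\]
Hence \eqref{ray} with $f=b\Lambda$ shows that
\[
 \frac{\cL h_1}{2h}\leq qu+\post{kb}-\post{b(1-b)}.
\]
Also $\partial_ih_1=zh\post{b(1-b)}$ and $\post{b(1-b)}=u-u^2-V$. Substituting in
\[
 \cL g=z^2\cL h_1+4z\,\partial_ih_1+2(1-z^2)h_1,
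\]
we obtain
\[
 \frac{\cL g}{2h}\leq z^2\{(q+1)u-u^2-V+\post{kb}\}+(1-z^2)u .
\]
By \eqref{var}, the terms $-z^2V$ and $(1-z^2)u$ cancel in expectation. Thus
\begin{equation}\label{upper}
 E\left[\frac{\cL g}{2h}\right]\leq E\left[z^2\{(q+1)u-u^2+\post{kb}\}\right].
\end{equation}

\medskip\noindent
\emph{Step 3: a lower bound for the same expectation.} For $\bm G=\nabla g/h+g\nabla h/h^2$, the two terms containing $(\nabla g)\tran\nabla h$ cancel, and
\[
 \operatorname{div}\bm G-\bmz\tran\bm G=\frac{\cL g}{h}+\frac gh\left(\frac{\cL h}{h}-2\|\nabla\log h\|^2\right).
\]
We have $g/h=z^2u\geq0$ and $\|\nabla\log h\|^2\geq z^2(1-u)^2$. So \eqref{stein} and \eqref{Lh} give
\begin{equation}\label{lower}
 E\left[\frac{\cL g}{2h}\right]\geq E\left[z^2u\{z^2(1-u)^2-q-\post{k}\}\right].
\end{equation}
Now take $k=c(1-b)$, for which $\post{kb}+u\post{k}=2c(u-u^2)-cV$. Comparing \eqref{upper} with \eqref{lower}, we arrive at
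\begin{equation}\label{key}
 E\left[(1+2c)z^2u^2+z^4u(1-u)^2+cz^2V\right]\leq(2q+1+2c)\,E[z^2u].
\end{equation}
This holds for every $c\geq0$ that satisfies \eqref{cond}. Its constants do not involve $p$ or $\bmSi$.

\medskip\noindent
\emph{Step 4: conclusion.} By \eqref{rho}, $\rho_i-1=E[z^2u^2]-2E[z^2u]$. If $c>q-1/2$, then $2q+1+2c<2(1+2c)$. Dropping the last two terms on the left of \eqref{key} gives $\rho_i<1$.

It remains to treat $(\sqrt{2q}-1)^2\leq c\leq q-1/2$. Put $\xi=z^2(u-1)$. By \eqref{var}, inequality \eqref{key} can be written as
\[
 E\left[u\{\xi^2+(1+2c)\xi+c-(2q+c)z^2\}\right]\leq0 .
\]
Since $\rho_i-1=E[u(\xi-z^2)]$, this is the same as
\begin{equation}\label{final}
 (2q+c)(1-\rho_i)\geq E\left[u\{\xi^2-(2q-1-c)\xi+c\}\right].
\end{equation}
The bounds on $c$ imply $0\leq2q-1-c\leq2\sqrt c$, so the quadratic in $\xi$ is nonnegative. The integrand in \eqref{final} is continuous in $\bmz$ and equals $cu>0$ where $z=0$. Its expectation is therefore positive, and $\rho_i<1$.
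\end{proof}

\subsection{Generalized Bayes estimators}
Let $\bmde_\gamma$ denote $\bmde_\pi$ in the basic model with $\pi(t)=t^\gamma$. Condition \eqref{proper} holds exactly when $-1<\gamma<p/2-1$.

\begin{thm}\label{thm:power}
Let $p\geq3$ and $3-2\sqrt2\leq\gamma<p/2-1$. For every $\bmSi$ and every $\tau>0$, the following hold.
\begin{enumerate}
\item\label{p1} The estimator $\bmde_\gamma$ has $\rho_i<1$ for all $i$, so $\bmSi-\bmM(\bmde_\gamma,\tau)$ is positive definite. In particular, $\bmde_\gamma$ is coordinatewise ensemble minimax.
\item\label{p2} It satisfies $\sum_j\rho_j\leq2+2\gamma$. Hence
\[
 E\|\bmde_\gamma-\bmth\|^2\leq\sum_{j=1}^p\frac{\tau\sigma_j^2}{\sigma_j^2+\tau}+(2+2\gamma)\frac{\sigma_1^4}{\sigma_1^2+\tau},
\]
where the sum on the right is the ensemble risk of \eqref{oracle}.
\end{enumerate}
\end{thm}
\begin{proof}
Here $(t-\tau)(\log\pi)'(t)=\gamma(1-\tau/t)$.

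[Part \ref{p1}] For each $i$,
\[
 \frac{v_i(\tau)}{\tau}\left\{1-\frac{v_i(\tau)}{v_i(t)}\right\}-\left(1-\frac\tau t\right)
 =\frac{\sigma_i^2(t-\tau)^2}{\tau\,t\,v_i(t)}\geq0 .
\]
So \eqref{cond} holds with $c=\gamma v_i(\tau)/\tau$, and $c>\gamma\geq(\sqrt2-1)^2$.

[Part \ref{p2}] Apply Part \ref{g2} of Theorem \ref{thm:general} with $c=\gamma$. Then use \eqref{M} and the fact that $\sigma^4/(\sigma^2+\tau)$ increases with $\sigma^2$.
\end{proof}

The prior \eqref{prior} has heavier tails than the harmonic prior. Flattening the hyperprior for large $t$ yields an estimator that has the same properties and is admissible in the ordinary sense.

\begin{thm}\label{thm:adm}
In the basic model let $p\geq3$, $\gamma\geq3-2\sqrt2$ and $\pi(t)=\min(t,A)^\gamma$. There is an $A_0=A_0(\bmSi,\gamma)$ such that, for $A\geq A_0$, both parts of Theorem \ref{thm:power} hold for $\bmde_\pi$ at every $\tau>0$. Moreover, $\bmde_\pi$ is admissible for the risk $E_{\bmth}\|\bmde-\bmth\|^2$.
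\end{thm}
The proof is given in Appendix \ref{sec:adm}.

\subsection{An empirical Bayes variant}
Let $\post{\cdot}_0$ denote posterior expectation under the uniform hyperprior on $T$. For a positive integer $\nu$, consider \eqref{class} with
\begin{equation}\label{eb}
 \phi_j=\frac{\post{v_j(t)^{\nu-1}}_0}{\post{v_j(t)^{\nu}}_0}.
\end{equation}
For $\nu=1$ this is $\phi_j=1/v_j(\hat\tau)$ with $\hat\tau=\post{t}_0$. The estimator is then the Bayes rule with the posterior mean of $\tau$ plugged in. In small area estimation this $\hat\tau$ is known as the mean likelihood estimate \citep{Bell-1999}.

\begin{thm}\label{thm:eb}
Suppose that $q\leq2$ and $\nu=1$, or that $\nu\geq q$. Assume that
\[
 \int_T(1+\|t\|)^\nu\prod_jv_j(t)^{-1/2}\,\rd t<\infty .
\]
Then, for every $\tau\in T$, the estimator given by \eqref{eb} has $\rho_i<1$ for all $i$, and
\begin{equation}\label{ebsum}
 \sum_{j=1}^p\rho_j\leq\sum_{|\alpha|\leq\nu}2(q+|\alpha|),
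\end{equation}
where $\alpha$ runs over the multi-indices with $q$ entries. For $\nu=1$, the bound is $6$ when $q=1$ and $16$ when $q=2$.
\end{thm}
\begin{proof}
The $i$-th coordinate of the estimator coincides with that of $\bmde_\pi$ for $\pi=v_i^\nu$. This hyperprior satisfies \eqref{cond} with equality and $c=\nu$. We have $(\sqrt{2q}-1)^2\leq1$ for $q\leq2$, and $\nu>q-1/2$ for $\nu\geq q$. So $\rho_i<1$.

Let $u_i^{(\alpha)}$ be the value of $u_i$ under the hyperprior $t^\alpha=\prod_lt_l^{\alpha_l}$. The polynomial $v_i(t)^\nu$ has nonnegative coefficients. For each $\bmx$, therefore, $u_i$ is a convex combination of the $u_i^{(\alpha)}$ with $|\alpha|\leq\nu$, and
\[
 (u_i-1)^2\leq\sum_{|\alpha|\leq\nu}(u_i^{(\alpha)}-1)^2 .
\]
Multiply by $z_i^2$, take expectations and sum over $i$. Since $(t-\tau)\tran\nabla\log t^\alpha\leq|\alpha|$, Part \ref{g2} of Theorem \ref{thm:general} gives \eqref{ebsum}.
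\end{proof}

In the basic model with $\nu=1$, the integrability condition is $p\geq5$.

\subsection{Covariates, correlation and an unknown scale}
Now let
\begin{equation}\label{mixed}
 \bmX\mid\bmth\sim N_p(\bmth,\bmSi),\qquad \bmth\sim N_p(\bm F\bm\beta,\tau\bm K).
\end{equation}
Here $\bmSi$ is any known positive definite matrix, $\bm K$ is any known nonnegative definite matrix, and $\bm F$ is a known $p\times r$ matrix of rank $r\geq0$. The parameters $\bm\beta$ and $\tau$ are unknown.

By simultaneous diagonalization there is a $p\times(p-r)$ matrix $\bmH$ with
\[
 \bmH\tran\bm F=\bm0,\qquad \bmH\tran\bmSi\bmH=\bmI,\qquad \bmH\tran\bm K\bmH=\diag(w_j).
\]
Let $d$ be the number of positive $w_j$. If $\bm K$ is nonsingular, then $d=p-r$. The coordinates of $\bmY=\bmH\tran\bmX$ are independent $N(0,v_j(\tau))$ variables with $v_j(t)=1+w_jt$.

Under the flat prior on $\bm\beta$, the likelihood of $t$ is proportional to the density of $\bmY$ \citep{Harville-1974}. The posterior mean of $\bmth$ given $t$ is the best linear unbiased predictor (BLUP), which is
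\begin{equation}\label{pred}
 \bmde=\bmX-\bmSi\bmH\diag(\phi_j)\bmY
\end{equation}
with $\phi_j=1/v_j(t)$. The hierarchical Bayes predictor under the prior $t^\gamma\,\rd t\,\rd\bm\beta$ is \eqref{pred} with $\phi_j=\post{1/v_j(t)}$. The empirical BLUP based on $\hat\tau=\post{t}_0$ is \eqref{pred} with $\phi_j=1/v_j(\hat\tau)$.

\begin{thm}\label{thm:mixed}
In model \eqref{mixed}, let $\bmde$ be either the hierarchical Bayes predictor with $3-2\sqrt2\leq\gamma<d/2-1$, or the above empirical BLUP with $d\geq5$. For all $\bm\beta$ and all $\tau>0$, the following hold.
\begin{enumerate}
\item For every $\bm\ell\in\mathbb R^p$,
\[
 E(\bm\ell\tran\bmde-\bm\ell\tran\bmth)^2\leq\bm\ell\tran\bmSi\bm\ell .
\]
The inequality is strict unless $\bmSi\bm\ell$ lies in the column space of $\bm F$, in which case $\bm\ell\tran\bmde=\bm\ell\tran\bmX$.
\item Under the loss $(\bmde-\bmth)\tran\bmSi^{-1}(\bmde-\bmth)$, the ensemble risk exceeds that of the BLUP with known $\tau$ by at most $2+2\gamma$ for the first predictor, and by at most $6$ for the second.
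\end{enumerate}
\end{thm}
\begin{proof}
We have $E[\bmX-\bmth\mid\bmY]=\bmSi\bmH\diag\{1/v_j(\tau)\}\bmY$, and the $\phi_j$ depend only on the squared coordinates of $\bmY$. The argument for \eqref{M} therefore gives
\begin{equation}\label{Mmixed}
 E[(\bmde-\bmth)(\bmde-\bmth)\tran]=\bmSi-\bmSi\bmH\diag\left\{\frac{1-\rho_j}{v_j(\tau)}\right\}\bmH\tran\bmSi,
\end{equation}
with $\rho_j$ defined from $\bmY$ as in \eqref{rho}. A coordinate with $w_j=0$ has $\rho_j=0$ and does not affect the posterior of $t$. The other $d$ coordinates, divided by $\sqrt{w_j}$, have the marginal law of the basic model with $\sigma_j^2=1/w_j$. This rescaling leaves $\rho_j$ unchanged.

By Theorems \ref{thm:power} and \ref{thm:eb}, every $\rho_j$ is less than $1$. The first assertion follows, because $\bmH\tran\bmSi\bm\ell=\bm0$ exactly when $\bmSi\bm\ell$ is in the column space of $\bm F$. By \eqref{Mmixed}, the excess risk in the second assertion is $\sum_j\rho_j/v_j(\tau)\leq\sum_j\rho_j$, and the same theorems bound this sum.
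\end{proof}

The Fay--Herriot model is the case of diagonal $\bmSi$ and $\bm K=\bmI$. There every area gains strictly, except an area whose indicator vector lies in the span of the regressors, which keeps its direct estimate. If $\bmX$ is a least squares estimator and $\bm K=\bmI$, the theorem gives an adaptive ridge estimator that lowers the ensemble risk of every linear combination of the coefficients, however ill-conditioned the design is.

The case $q=2$ of Theorem \ref{thm:eb} allows an unknown scale. Replace $\bmSi$ in \eqref{mixed} by $\eta\bmSi$ with $\eta>0$ unknown, and let $S\sim\eta\chi^2_n$ be independent of $(\bmX,\bmth)$. Then $Y_j\sim N(0,\eta+w_j\tau)$. Let $(\hat\eta,\hat\tau)$ be the posterior mean, given $\bmY$ alone, under the uniform prior on $(0,\infty)^2$.

\begin{corollary}
Let $\bm K$ be nonsingular, $p-r\geq7$ and $n\geq1$. For all $\bm\beta$ and all $\eta,\tau>0$, the predictor
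\[
 \bmX-\frac{S}{n+2}\,\bmSi\bmH\diag\left(\frac1{\hat\eta+w_j\hat\tau}\right)\bmY
\]
has mean squared error matrix
\[
 \eta\bmSi-\frac{n\eta^2}{n+2}\,\bmSi\bmH\diag\left(\frac{1-\rho_j}{\eta+w_j\tau}\right)\bmH\tran\bmSi,
\]
where $0\leq\rho_j\leq1$ and $\sum_j\rho_j\leq16$.
\end{corollary}
\begin{proof}
Define $\rho_j$ by \eqref{rho}, with $\phi_j=1/(\hat\eta+w_j\hat\tau)$ and true variances $\eta+w_j\tau$. The formula follows as \eqref{Mmixed} does, since
\[
 E\left[\frac{S^2}{(n+2)^2}\right]=\eta\,E\left[\frac{S}{n+2}\right]=\frac{n\eta^2}{n+2}.
\]
For $0<\varepsilon<\eta$, restrict the uniform prior to scales above $\varepsilon$. This is the setting of Theorem \ref{thm:eb} with $\nu=1$, $v_j(t)=\varepsilon+t_1+w_jt_2$ and true parameter $(\eta-\varepsilon,\tau)$. The integrability condition holds because all $w_j>0$ and $p-r>6$. So the restricted estimator satisfies the stated bounds. As $\varepsilon\to0$, the integrals defining its posterior means increase to finite limits for every $\bmY\neq\bm0$. Fatou's lemma carries the bounds to the limit.
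\end{proof}

\subsection{Two counterexamples and the harmonic prior}
Coordinatewise ensemble minimaxity fails for some standard procedures. The next theorem covers the uniform prior on $\sqrt t$ discussed by \citet{Gelman-2006}, which is $\gamma=-1/2$. It also covers the rule obtained from \eqref{oracle} by substituting a maximum likelihood estimate $\hat\tau_{\mathrm{ML}}\geq0$.

\begin{thm}\label{thm:neg}
In the basic model let $p\geq3$, $\tau=1$, $\sigma_1^2=\dots=\sigma_{p-2}^2=1$ and $\sigma_{p-1}^2=\sigma_p^2=s$. Then $\rho_p\to\infty$ as $s\to0$, both for $\bmde_\gamma$ with $-1<\gamma<0$ and for the maximum likelihood rule. In particular, neither is coordinatewise ensemble minimax for small $s$.
\end{thm}
\begin{proof}
Put $R=z_{p-1}^2+z_p^2$. The function $z_p^2/R^2$ is not integrable near the origin of the plane. By Fatou's lemma, it is enough to show that
\[
 \liminf_{R\to0}\,\liminf_{s\to0}\,Ru_p>0
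\]
for all $(z_1,\dots,z_{p-2})$ in a set of positive measure. Let $f(t)$ be the likelihood of the first $p-2$ coordinates. It is bounded, continuous and positive on $[0,\infty)$, and does not depend on $s$. The full likelihood is proportional to
\begin{equation}\label{lik}
 f(t)\,\frac1{s+t}\exp\left\{-\frac{(1+s)R}{2(s+t)}\right\}.
\end{equation}

Consider $\bmde_\gamma$ and fix $R>0$. Both integrands in the ratio defining $u_p$ are bounded by a multiple of $t^\gamma\min(1,1/t)$, uniformly in $s$. This bound is integrable, so
\[
 \lim_{s\to0}u_p=\frac{\int_0^\infty t^{\gamma-2}e^{-R/(2t)}f(t)\,\rd t}{\int_0^\infty t^{\gamma-1}e^{-R/(2t)}f(t)\,\rd t}.
\]
Substitute $t=Ry$ and use dominated convergence again. As $R\to0$, the product of $R$ and this ratio tends to $2\Gamma(1-\gamma)/\Gamma(-\gamma)=-2\gamma>0$.

For the maximum likelihood rule, restrict attention to $|x_j|\leq1$ for $j\leq p-2$. Then $f$ is decreasing, so \eqref{lik} is decreasing where $s+t\geq(1+s)R/2$. Hence $s+\hat\tau_{\mathrm{ML}}\leq\max\{s,(1+s)R/2\}$, and $u_p\geq2/R$ once $s\leq R/2$.
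\end{proof}

\begin{remark}
Theorems \ref{thm:power} and \ref{thm:neg} leave open the range $0\leq\gamma<3-2\sqrt2$. For the harmonic prior, $\gamma=0$, we have only a partial result. Condition \eqref{cond} holds with $c=0$, and \eqref{key} gives $E[z_i^2u_i^2]\leq3E[z_i^2u_i]$ for every $i$, $\bmSi$ and $\tau$. Consequently $\bmX+\lambda(\bmde_0-\bmX)$ is coordinatewise ensemble minimax for $0<\lambda\leq2/3$. The property for $\bmde_0$ itself, which \citet{Morris-Lysy-2012} observed in their example, is equivalent to replacing the constant $3$ by $2$.
\end{remark}

\appendix
\section{Admissibility}\label{sec:adm}
We use the following consequence of the admissibility theorem of \citet{Brown-1971}. Suppose a $p$-variate normal mean is estimated under squared error loss from an observation $\bm y$ with identity covariance. A generalized Bayes estimator $\bmde$ is admissible if $\|\bmde(\bm y)-\bm y\|$ is bounded and the marginal density is $O(\|\bm y\|^{2-p})$ as $\|\bm y\|\to\infty$.

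\begin{proof}[Proof of Theorem \ref{thm:adm}]
Condition \eqref{proper} holds because $\pi$ is bounded and $p\geq3$. Let $\kappa=\sigma_1^2/\sigma_p^2$, so that $v_j(t)\leq v_1(t)\leq\kappa v_j(t)$. Let $f_t$ be the density of $N_p(\bm0,\bmSi+t\bmI)$. It satisfies
\[
 2\frac{\partial f_t}{\partial t}=\sum_j\left(\frac{x_j^2}{v_j(t)^2}-\frac1{v_j(t)}\right)f_t .
\]
Since $\pi$ is bounded and nondecreasing, integration by parts gives $\int(\partial f_t/\partial t)\pi\,\rd t\leq0$. Together with Jensen's inequality, this yields
\[
 \|\bmx\|^2\post{1/v_1}^2\leq\sum_jx_j^2\post{1/v_j^2}\leq\sum_j\post{1/v_j}\leq p\kappa\post{1/v_1}.
\]
Hence, for all $j$, $A$ and $\tau$,
\begin{equation}\label{bound}
 \phi_j\leq p\kappa^2/\|\bmx\|^2,\qquad u_j\leq p\kappa^3/\|\bmz\|^2 .
\end{equation}

\medskip\noindent
\emph{The case $\tau\leq A$.} Here $(t-\tau)(\log\pi)'(t)\leq\gamma(1-\tau/t)$ for all $t\neq A$. The proof of Theorem \ref{thm:power} applies without change.

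\medskip\noindent
\emph{The case $\tau>A$.} Here $(t-\tau)(\log\pi)'(t)\leq0$, so Theorem \ref{thm:general} gives $\sum_j\rho_j\leq2$. Suppose that no $A_0$ exists. Then there are an index $i$ and sequences $A_n\to\infty$ and $\tau_n>A_n$ along which $\rho_i\geq1$. We may assume that $A_n/\tau_n\to\zeta\in[0,1]$.

Substitute $t=\tau_ny$. The normalized hyperprior $\pi/A_n^\gamma$ is at most $1$ and converges to $\min(y/\zeta,1)^\gamma$, which we read as $1$ if $\zeta=0$. Each $b_j=v_j(\tau_n)/v_j(t)$ converges to $1/y$. The $b_j$ are within a factor $\kappa$ of one another, and $b_j\leq2/y$ for large $n$. For fixed $\bmz\neq\bm0$, it follows that $\Lambda$ and $b_j\Lambda$ are bounded by a multiple of $\min(1,y^{-p/2})$, uniformly in large $n$.

By dominated convergence, all the $u_j$ converge to one and the same function of $\|\bmz\|$. By \eqref{bound},
\[
 z_j^2(u_j-1)^2\leq2\|\bmz\|^2+2p^2\kappa^6/\|\bmz\|^2,
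\]
which has finite expectation because $p\geq3$. So all the $\rho_j$ converge to a common limit. This limit is at most $2/p<1$, a contradiction.

\medskip\noindent
\emph{Admissibility.} The density $f_t$ is at most $\kappa^{p/2}$ times that of $N_p(\bm0,v_1(t)\bmI)$. Hence the marginal density $\int f_t(\bmx)\pi(t)\,\rd t$ is $O(\|\bmx\|^{2-p})$. By \eqref{bound} and $\sigma_j^2\phi_j\leq1$, the difference $\bmde_\pi(\bmx)-\bmx$ is bounded. Brown's theorem, applied to $\bmSi^{-1/2}\bmX$, shows that $\bmde_\pi$ is admissible under the loss with $\bm Q=\bmSi^{-1}$.

To pass to $\bm Q=\bmI$ we use an argument of \citet{Shinozaki-1975}. Suppose that $\bmde_\pi+\bm\Delta$ dominates $\bmde_\pi$ under $\bm Q=\bmI$. Under $\bm Q=\bmSi^{-1}$, the risk of $\bmde_\pi+\sigma_1^{-2}\bmSi\bm\Delta$ minus that of $\bmde_\pi$ is
\[
 E_{\bmth}\left[\frac{\bm\Delta\tran\bmSi\bm\Delta}{\sigma_1^4}+\frac{2\bm\Delta\tran(\bmde_\pi-\bmth)}{\sigma_1^2}\right]
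 \leq\frac1{\sigma_1^2}E_{\bmth}\left[\|\bm\Delta\|^2+2\bm\Delta\tran(\bmde_\pi-\bmth)\right].
\]
The right side is nonpositive for all $\bmth$ and negative for some $\bmth$. This contradicts admissibility under $\bm Q=\bmSi^{-1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bell(1999)]{Bell-1999}
Bell, W. R. (1999). Accounting for uncertainty about variances in small area estimation. \emph{Bull. Int. Statist. Inst.}, 52nd Session, Helsinki.

\bibitem[Berger(1976)]{Berger-1976}
Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. \emph{Ann. Statist.} \textbf{4} 223--226.

\bibitem[Brown(1971)]{Brown-1971}
Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} \textbf{42} 855--903.

\bibitem[Brown(1975)]{Brown-1975}
Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). \emph{J. Amer. Statist. Assoc.} \textbf{70} 417--427.

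\bibitem[Brown, Nie and Xie(2011)]{BNX-2011}
Brown, L. D., Nie, H. and Xie, X. (2011). Ensemble minimax estimation for multivariate normal means. Manuscript, University of Pennsylvania.

\bibitem[Casella(1980)]{Casella-1980}
Casella, G. (1980). Minimax ridge regression estimation. \emph{Ann. Statist.} \textbf{8} 1036--1056.

\bibitem[Das, Jiang and Rao(2004)]{DJR-2004}
Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. \emph{Ann. Statist.} \textbf{32} 818--840.

\bibitem[Datta, Rao and Smith(2005)]{DRS-2005}
Datta, G. S., Rao, J. N. K. and Smith, D. D. (2005). On measuring the variability of small area estimators under a basic area level model. \emph{Biometrika} \textbf{92} 183--196.

\bibitem[Efron and Morris(1973)]{Efron-Morris-1973}
Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors---an empirical Bayes approach. \emph{J. Amer. Statist. Assoc.} \textbf{68} 117--130.

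\bibitem[Fay and Herriot(1979)]{Fay-Herriot-1979}
Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. \emph{J. Amer. Statist. Assoc.} \textbf{74} 269--277.

\bibitem[Gelman(2006)]{Gelman-2006}
Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. \emph{Bayesian Anal.} \textbf{1} 515--534.

\bibitem[Hartigan(2004)]{Hartigan-2004}
Hartigan, J. A. (2004). Uniform priors on convex sets improve risk. \emph{Statist. Probab. Lett.} \textbf{67} 285--288.

\bibitem[Harville(1974)]{Harville-1974}
Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. \emph{Biometrika} \textbf{61} 383--385.

\bibitem[James and Stein(1961)]{James-Stein-1961}
James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} \textbf{1} 361--379.

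\bibitem[Maruyama, Brown and George(2022)]{MBG-2022}
Maruyama, Y., Brown, L. D. and George, E. I. (2022). Ensemble minimaxity of James--Stein estimators. arXiv:2206.10856.

\bibitem[Matsuda and Strawderman(2022)]{MS-2022}
Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika} \textbf{109} 503--519.

\bibitem[Morris and Lysy(2012)]{Morris-Lysy-2012}
Morris, C. N. and Lysy, M. (2012). Shrinkage estimation in multilevel normal models. \emph{Statist. Sci.} \textbf{27} 115--134.

\bibitem[Prasad and Rao(1990)]{Prasad-Rao-1990}
Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. \emph{J. Amer. Statist. Assoc.} \textbf{85} 163--171.

\bibitem[Shinozaki(1975)]{Shinozaki-1975}
Shinozaki, N. (1975). \emph{A study of generalized inverse of matrix and estimation with quadratic loss}. Ph.D. thesis, Keio University.

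\bibitem[Stein(1981)]{Stein-1981}
Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} \textbf{9} 1135--1151.

\bibitem[Tan(2015)]{Tan-2015}
Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. \emph{Bernoulli} \textbf{21} 574--603.

\bibitem[Xie, Kou and Brown(2012)]{XKB-2012}
Xie, X., Kou, S. C. and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. \emph{J. Amer. Statist. Assoc.} \textbf{107} 1465--1479.

\end{thebibliography}
\end{document}
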